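\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\fg}{\mathbf{fg}}

\title{A Short Proof of ReLU Complexity Bounds for\\ Parameter-to-Solution Maps of PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Lei, Lei, Shi and Zeng on ReLU network approximation of the solution maps of parametric partial differential equations under reduced collocation. Our network writes the least squares problem into one $(d+1)\times(d+1)$ matrix, where $d$ is the reduced basis dimension, squares this matrix repeatedly, and reads the solution from the last column. No network for matrix inversion is needed. We recover the theorem with its original assumptions and tolerances and with no larger explicit constants. The argument also lowers the term of order $d^3\log_2^2(1/\varepsilon)$ in the number of non-zero parameters to $d^3\log_2(1/\varepsilon)\log_2\log_2(1/\varepsilon)$, where $\varepsilon$ is the accuracy.
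\end{abstract}

\section{Introduction}\label{sec:intro}

Parametric partial differential equations (PDEs) describe systems whose material properties, geometry or boundary data vary, and applications often require their solutions for many parameter values. The reduced basis method \cite{QMN} lowers the cost of each query by seeking the solution in a precomputed space of small dimension $d$. In its collocation version, the coefficient vector $\bc_\mu\in\RR^d$ for the parameter $\mu$ solves a least squares problem with one equation for each of $N$ collocation points. It is natural to ask how large a deep neural network (DNN) must be to approximate the parametric map $\mu\mapsto\bc_\mu$ with accuracy $\varepsilon$.

Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} gave upper bounds in the Galerkin setting by building a ReLU network that inverts matrices through the Neumann series. Lei, Shi and Zeng \cite{LSZ} treated networks with the rectified quadratic activation. Lei, Lei, Shi and Zeng \cite[Theorem 1]{LLSZ} then proved the ReLU result for reduced collocation, which is our subject. Apart from the cost of assembling the linear system, and suppressing $\log_2d$, their network has depth $\mathcal O(\log_2(1/\varepsilon)\log_2\log_2(1/\varepsilon))$ and $\mathcal O(d^3\log_2^2(1/\varepsilon))$ non-zero parameters. Their proof starts from six lemmas of \cite{KPRS} and builds an inversion network recursively from the factorization
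\begin{equation}\label{eq:neumann}
\sum_{i=0}^{2^k-1}S^i=\prod_{j=0}^{k-1}\bigl(I+S^{2^j}\bigr).
\end{equation}
It applies this network to an approximate Gram matrix, and multiplies the result by a separately computed right-hand side. Each stage has its own error analysis and parameter count.

Other constructions are known for square systems. Romera and B\'arcena-Petisco \cite{RBP} combine \eqref{eq:neumann} with Strassen multiplication, which lowers the exponent of $d$ to $\log_27$. Marcati and Schwab \cite{MS} and D\"orich, Maier and Ullmer \cite{DMU} avoid the inverse by unrolling the Richardson iteration. This needs only matrix-vector products and is economical for large matrices. However, the steps are performed one at a time. The depth bounds in \cite[Theorems 3.1 and 3.2]{DMU} are accordingly of order $\log_2^2(1/\varepsilon)$, which is too large for the theorem of \cite{LLSZ}.

In this paper, we prove that theorem from one observation. If $B$ has full column rank, $B^\dagger$ is its Moore--Penrose inverse and $\lambda>0$ is small, then
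\begin{equation}\label{eq:T}
T(B,\bh):=\begin{pmatrix}I_d-\lambda B^TB&\lambda B^T\bh\\0&1\end{pmatrix}
\quad\text{satisfies}\quad
T(B,\bh)^m\longrightarrow\begin{pmatrix}0&B^\dagger\bh\\0&1\end{pmatrix}
\end{equation}
geometrically as $m\to\infty$. Our network forms this matrix and squares it $\mathcal O(\log_2\log_2(1/\varepsilon))$ times. All squarings use the same block, and nothing is carried alongside it. The error therefore obeys one scalar recursion, and the parameter count is a plain sum. Moreover, the data of the least squares problem are approximated only once, so their error is handled by one perturbation identity that involves no networks.

The ingredients are classical. Squaring the block matrix in \eqref{eq:T} is the successive matrix squaring algorithm of Chen, Krishnamurthy and Macleod \cite{CKM}; see also \cite{LQ}. In exact arithmetic it applies the same polynomial as \eqref{eq:neumann}. The perturbation identity is of the kind studied by Wedin \cite{Wedin}, the network operations are those of Petersen and Voigtlaender \cite{PV}, and the approximation of products is due to Yarotsky \cite{Yarotsky}. Our contribution is to combine them into a proof without the inversion network and its recursive estimates. Everything we use beyond elementary linear algebra is proved below.

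Section \ref{sec:main} fixes the setting, states Theorem \ref{thm:main}, and checks that it contains the result of \cite{LLSZ}. Section \ref{sec:analysis} gives the proof, and Section \ref{sec:conclusions} concludes.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Parametric PDE and Reduced Basis Method}

We work in the setting of \cite{LLSZ}. Consider a linear boundary value problem
\[
\mathcal L(\mu)u_\mu=f(\cdot\,;\mu)\ \text{ in }\Omega,\qquad
\mathcal B(\mu)u_\mu=g(\cdot\,;\mu)\ \text{ on }\partial\Omega,\qquad \mu\in\mathcal D\subset\RR^p.
\]
Collocation at $N$ points turns it into a system $A_\mu\mathbf u_\mu=\bh_\mu$, where $A_\mu\in\RR^{N\times N}$ and $\bh_\mu:=(\mathbf f_\mu^T,\mathbf g_\mu^T)^T\in\RR^N$ lists the values of $f$ and $g$. Fix any reduced basis, stored as the columns of $V\in\RR^{N\times d}$ with $d\le N$, and put $B_\mu:=A_\mu V$. The reduced solution is $V\bc_\mu$, where
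\[
\bc_\mu:=B_\mu^\dagger\bh_\mu=(B_\mu^TB_\mu)^{-1}B_\mu^T\bh_\mu
\]
minimizes $\|B_\mu\bc-\bh_\mu\|_2$ over $\bc\in\RR^d$. Throughout, $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\subsection{Assumptions and Main Results}

\begin{definition}
A ReLU network is a list $\Phi=((W_1,b_1),\dots,(W_L,b_L))$ of matrices and vectors of compatible sizes. Its realization $R(\Phi)$ applies the maps $x\mapsto W_ix+b_i$ in order, with $\sigma(x)=\max\{0,x\}$ acting coordinatewise after each map except the last. Its depth is $L(\Phi):=L$, and $M(\Phi)$ counts the non-zero entries of all $W_i$ and $b_i$.
\end{definition}

A matrix that is an input or output of a network is identified with the vector of its stacked columns. The following are the three assumptions of \cite{LLSZ}, needed here only for the fixed basis $V$.

\begin{assumption}\label{ass:spec}
There are $\alpha>\beta>0$ and $\gamma>0$ such that, for every $\mu\in\mathcal D$, the eigenvalues of $B_\mu^TB_\mu$ lie in $[\beta^2,\alpha^2]$ and $\|\bh_\mu\|_2\le\gamma$.
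\end{assumption}

\begin{assumption}\label{ass:B}
For each $\varepsilon>0$, some ReLU network $\Phi^B_{V,\varepsilon}$, of depth $L(B;V,\varepsilon)$ and with $M(B;V,\varepsilon)$ non-zero parameters, satisfies $\sup_{\mu\in\mathcal D}\|B_\mu-R(\Phi^B_{V,\varepsilon})(\mu)\|_2\le\varepsilon$.
\end{assumption}

\begin{assumption}\label{ass:fg}
For each $\varepsilon>0$, some ReLU network $\Phi^{\fg}_{\varepsilon}$, of depth $L(\fg;\varepsilon)$ and with $M(\fg;\varepsilon)$ non-zero parameters, satisfies $\sup_{\mu\in\mathcal D}\|\bh_\mu-R(\Phi^{\fg}_{\varepsilon})(\mu)\|_2\le\varepsilon$.
\end{assumption}

From now on, $C$ denotes a constant that depends only on $\alpha,\beta,\gamma$ and may change from line to line.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:spec}--\ref{ass:fg} hold and let $\varepsilon\in(0,1/4)$. Put
\[
\varepsilon_1:=\min\left\{\frac{\varepsilon\beta^2}{12\gamma},\frac{\beta\sqrt\varepsilon}{4},\frac\alpha4,\frac{\sqrt{\alpha\gamma}}2\right\},\qquad
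\varepsilon_2:=\min\left\{\frac{\varepsilon\beta^2}{12\alpha},\frac{\beta\sqrt\varepsilon}{4},\frac\gamma4,\frac{\sqrt{\alpha\gamma}}2\right\},
\]
and $L_0:=\max\{L(B;V,\varepsilon_1),L(\fg;\varepsilon_2)\}$. Then there is a ReLU network $\Phi^{\bc}$ with $R(\Phi^{\bc}):\RR^p\to\RR^d$ such that
\begin{enumerate}
\item $\displaystyle\sup_{\mu\in\mathcal D}\|\bc_\mu-R(\Phi^{\bc})(\mu)\|_2\le\varepsilon$,
\item $L(\Phi^{\bc})\le C\log_2\log_2(1/\varepsilon)\cdot\log_2(d/\varepsilon)+C\log_2N+L_0$,
\item $\begin{aligned}[t]M(\Phi^{\bc})\le{}&CNd^2\log_2(N/\varepsilon)+Cd^3\log_2\log_2(1/\varepsilon)\cdot\log_2(d/\varepsilon)\\
&+16M(B;V,\varepsilon_1)+16M(\fg;\varepsilon_2)+16NdL_0.\end{aligned}$
\end{enumerate}
\end{theorem}

For comparison, \cite[Theorem 1]{LLSZ} asserts the same accuracy, with the same $\varepsilon_1,\varepsilon_2$ and a third tolerance $\varepsilon_3$, for a network $\Phi$ satisfying
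\begin{align*}
L(\Phi)\le{}&C\log_2\log_2(1/\varepsilon)\cdot\log_2(d/\varepsilon)+C\log_2N\\
&+L(B;V,\varepsilon_1)+L(\fg;\varepsilon_2)+L(B;V,\varepsilon_3),\\
M(\Phi)\le{}&CNd^2\log_2(N/\varepsilon)+Cd^2\log_2(1/\varepsilon)\bigl(\log_2\log_2(1/\varepsilon)+d\bigr)\log_2(d/\varepsilon)\\
&+Cd^2\log_2\log_2(1/\varepsilon)\cdot\log_2N\\
&+16M(B;V,\varepsilon_1)+16M(\fg;\varepsilon_2)+8M(B;V,\varepsilon_3)\\
&+80NdL(B;V,\varepsilon_1)+80NdL(\fg;\varepsilon_2)+16d^2L(B;V,\varepsilon_3).
\end{align*}
Since $1<\log_2\log_2(1/\varepsilon)<\log_2(1/\varepsilon)$, Theorem \ref{thm:main} implies these bounds term by term. The terms involving $\varepsilon_3$ disappear, and one factor $\log_2(1/\varepsilon)$ in the cubic term becomes $\log_2\log_2(1/\varepsilon)$. Both results depend on $N$ through the cost of forming the normal equations.

\section{Theoretic Analysis}\label{sec:analysis}

We first show how to join networks and how to approximate a quadratic map. We then build a least squares solver from two quadratic maps and deduce Theorem \ref{thm:main}.

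\subsection{Basic Definitions and Estimates}

The first lemma defines the sparse concatenation and the parallelization of \cite{PV}. As in \cite[Lemma 4.6]{DMU}, a whole chain is joined at once, so the constant does not grow with its length.

\begin{lemma}\label{lem:join}
Let $\Phi^1,\dots,\Phi^k$ be ReLU networks.
\begin{enumerate}
\item If $R(\Phi^k)\circ\dots\circ R(\Phi^1)$ is defined, it is realized by a network $\Phi^k\odot\dots\odot\Phi^1$ of depth $\sum_iL(\Phi^i)$ with at most $4\sum_iM(\Phi^i)$ non-zero parameters.
\item If $\Phi^1,\Phi^2$ have equal input dimensions and output dimensions at most $n$, then the map $x\mapsto(R(\Phi^1)(x),R(\Phi^2)(x))$ is realized by a network $P(\Phi^1,\Phi^2)$ of depth $L=\max\{L(\Phi^1),L(\Phi^2)\}$ with at most $4(M(\Phi^1)+M(\Phi^2)+nL)$ non-zero parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, replace the layers $(W,b)$ before and $(W',b')$ after each junction by
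\[
\left(\begin{pmatrix}W\\-W\end{pmatrix},\begin{pmatrix}b\\-b\end{pmatrix}\right)
\quad\text{and}\quad
\left(\begin{pmatrix}W'&-W'\end{pmatrix},b'\right).
\]
This realizes the composition because $\sigma(x)-\sigma(-x)=x$. A layer meets at most two junctions, and each at most doubles its number of non-zero parameters.

For the second claim, use the first to append copies of the one-layer network $((I,0))$ to the shallower network until the depths agree. Then stack the two first weight matrices, arrange the later ones block diagonally, and stack the biases.
\end{proof}

The second lemma is Yarotsky's sawtooth construction \cite{Yarotsky}, applied to many products simultaneously.

\begin{lemma}\label{lem:quad}
Let $K,s\ge1$ and $0<\eta\le1/2$. Suppose that the coordinates of $F:\RR^n\to\RR^m$ are sums of terms $a$ or $ax_ix_j$ with $|a|\le K$, and that there are at most $s$ terms altogether. Then there is a ReLU network $\Phi$ with
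\[
\sup_{x\in[-K,K]^n}\|F(x)-R(\Phi)(x)\|_{\ell^1}\le\eta,\qquad
L(\Phi)\le C_0\log_2\frac{Ks}{\eta},\qquad M(\Phi)\le C_0s\log_2\frac{Ks}{\eta},
\]
where $C_0$ is a universal constant.
\end{lemma}

\begin{proof}
Squares and absolute values of vectors are taken coordinatewise. The identity
\[
ax_ix_j=aK^2\Bigl(\frac{x_i+x_j}{2K}\Bigr)^2-aK^2\Bigl(\frac{x_i-x_j}{2K}\Bigr)^2
\]
gives $F(x)=b+U(Wx)^2$, where $b,U,W$ have $\mathcal O(s)$ non-zero entries and the absolute values of the entries of $U$ sum to at most $2sK^3$. For $x\in[-K,K]^n$, the vector $Wx$ has at most $2s$ coordinates, all in $[-1,1]$. Starting from $(z_0,y_0):=(Wx,0)$, put
\begin{equation}\label{eq:fold}
z_{t+1}:=2|z_t|-1,\qquad y_{t+1}:=y_t+4^{-t}\bigl(|z_t|-\tfrac14\bigr).
\end{equation}
The coordinates of $z_t$ stay in $[-1,1]$, and expanding $z_{t+1}^2$ shows that $y_t+4^{-t}z_t^2=(Wx)^2$ for all $t$. Hence
\[
\|F(x)-(b+Uy_q)\|_{\ell^1}\le2sK^34^{-q}\le\eta\qquad\text{for }q:=\lceil\log_4(2sK^3/\eta)\rceil.
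\]
Since $|z|=\sigma(z)+\sigma(-z)$ and $y=\sigma(y)-\sigma(-y)$, each step \eqref{eq:fold} is a two-layer network with $\mathcal O(s)$ non-zero parameters. Join the map $x\mapsto(Wx,0)$, the $q$ steps, and the map $(z,y)\mapsto b+Uy$ by Lemma \ref{lem:join}.
\end{proof}

The spectral norm of a matrix lies between the maximum and the sum of the absolute values of its entries. For maps between matrices, Lemma \ref{lem:quad} therefore gives spectral error at most $\eta$ whenever the inputs have spectral norm at most $K$.

\subsection{Neural Network Approximation of the Parametric Map}

We now turn \eqref{eq:T} into a network. The bounds on its input leave room for errors in the data.

\begin{proposition}\label{prop:solver}
For every $\varepsilon\in(0,1/4)$ there is a ReLU network $\Phi^{\mathrm{ls}}$ such that
\begin{enumerate}
\item $\|B^\dagger\bh-R(\Phi^{\mathrm{ls}})(B,\bh)\|_2\le\varepsilon/3$ whenever $B\in\RR^{N\times d}$ has all its singular values in $[\beta/2,2\alpha]$ and $\bh\in\RR^N$ has $\|\bh\|_2\le2\gamma$,
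\item $L(\Phi^{\mathrm{ls}})\le C\log_2\log_2(1/\varepsilon)\cdot\log_2(d/\varepsilon)+C\log_2N$,
\item $M(\Phi^{\mathrm{ls}})\le CNd^2\log_2(N/\varepsilon)+Cd^3\log_2\log_2(1/\varepsilon)\cdot\log_2(d/\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\lambda:=(2\alpha)^{-2}$, $\delta:=\lambda\beta^2/4$, $K:=\max\{2\alpha,2\gamma,\lambda,2+4\gamma/\beta\}$, and
\[
k:=\left\lceil\log_2\Bigl(\frac1\delta\ln\frac{6K}\varepsilon\Bigr)\right\rceil,\qquad\eta:=\frac{\varepsilon}{6(3K)^k}.
\]
As $\log_2\log_2(1/\varepsilon)>1$, we have $k\le C\log_2\log_2(1/\varepsilon)$ and $\log_2(1/\eta)\le C\log_2(1/\varepsilon)$.

Apply Lemma \ref{lem:quad}, with these $K$ and $\eta$, to the map $T$ of \eqref{eq:T}, which has at most $4Nd^2$ terms, and to the map $X\mapsto X^2$ on $\RR^{(d+1)\times(d+1)}$, which has at most $8d^3$ terms. Call the resulting networks $\Phi^{\mathrm{in}}$ and $\Phi^{\mathrm{sq}}$. Let $\Phi^{\mathrm{out}}$ be the one-layer network that selects the first $d$ entries of the last column, and define
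\[
\Phi^{\mathrm{ls}}:=\Phi^{\mathrm{out}}\odot\underbrace{\Phi^{\mathrm{sq}}\odot\dots\odot\Phi^{\mathrm{sq}}}_{k\text{ times}}\odot\,\Phi^{\mathrm{in}}.
\]
Since $d\le N$, the two lemmas give
\begin{align*}
L(\Phi^{\mathrm{ls}})&\le1+Ck\log_2(d/\varepsilon)+C\log_2(N/\varepsilon),\\
M(\Phi^{\mathrm{ls}})&\le4d+Ckd^3\log_2(d/\varepsilon)+CNd^2\log_2(N/\varepsilon),
\end{align*}
which proves properties 2 and 3.

For property 1, write $T:=T(B,\bh)$, $S:=I_d-\lambda B^TB$ and $\bc:=B^\dagger\bh$. The matrix $S$ is symmetric with eigenvalues in $[0,1-\delta]$, and $\|\bc\|_2\le4\gamma/\beta\le K-2$. The normal equations say that $\lambda B^T\bh=(I_d-S)\bc$. By induction on $m\ge1$,
\begin{equation}\label{eq:powers}
T^m=\begin{pmatrix}S^m&(I_d-S^m)\bc\\0&1\end{pmatrix},\qquad\text{and hence}\qquad\|T^m\|_2\le1+\|\bc\|_2\le K-1.
\end{equation}
Let $X_j$ be the matrix computed after $j$ copies of $\Phi^{\mathrm{sq}}$, and let $e_j:=\|X_j-T^{2^j}\|_2$. We claim that $e_j\le(3K)^j\eta$ for $0\le j\le k$. For $j=0$ this is the accuracy of $\Phi^{\mathrm{in}}$. If it holds for some $j<k$, then $e_j\le1$, so $\|X_j\|_2\le K$ and thus $\|X_{j+1}-X_j^2\|_2\le\eta$. Using $X^2-Y^2=X(X-Y)+(X-Y)Y$, we obtain
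\[
e_{j+1}\le\eta+2Ke_j\le(3K)^{j+1}\eta,
\]
as claimed. By \eqref{eq:powers}, the output of $\Phi^{\mathrm{ls}}$ now differs from $\bc$ by at most
\[
e_k+\|S^{2^k}\bc\|_2\le(3K)^k\eta+K\exp(-2^k\delta)\le\frac\varepsilon6+\frac\varepsilon6=\frac\varepsilon3.\qedhere
\]
\end{proof}

It remains to feed the approximate data into this solver.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define
\[
\Phi^{\bc}:=\Phi^{\mathrm{ls}}\odot P\bigl(\Phi^B_{V,\varepsilon_1},\Phi^{\fg}_{\varepsilon_2}\bigr).
\]
By Lemma \ref{lem:join}, $L(\Phi^{\bc})=L(\Phi^{\mathrm{ls}})+L_0$ and
\[
M(\Phi^{\bc})\le4M(\Phi^{\mathrm{ls}})+16\bigl(M(B;V,\varepsilon_1)+M(\fg;\varepsilon_2)+NdL_0\bigr).
\]
Properties 2 and 3 thus follow from Proposition \ref{prop:solver}.

For property 1, fix $\mu\in\mathcal D$ and put $B:=R(\Phi^B_{V,\varepsilon_1})(\mu)$, $\bh:=R(\Phi^{\fg}_{\varepsilon_2})(\mu)$ and $E:=B-B_\mu$. Since $\|E\|_2\le\varepsilon_1\le\beta/8$, the singular values of $B$ lie in $[\beta/2,2\alpha]$. Also $\|\bh\|_2\le\gamma+\varepsilon_2\le2\gamma$. By Proposition \ref{prop:solver}, $R(\Phi^{\bc})(\mu)$ is within $\varepsilon/3$ of $B^\dagger\bh$.

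The residual $\br:=\bh_\mu-B_\mu\bc_\mu$ is the orthogonal projection of $\bh_\mu$ onto $\ker B_\mu^T$, so $\|\br\|_2\le\gamma$ and $B^T\br=E^T\br$. As $B^\dagger B=I_d$, it follows that
\[
B^\dagger\bh-\bc_\mu=B^\dagger(\bh-B\bc_\mu)=B^\dagger(\bh-\bh_\mu-E\bc_\mu)+(B^TB)^{-1}E^T\br.
\]
We have $\|\bc_\mu\|_2\le\gamma/\beta$, $\varepsilon_1\le\varepsilon\beta^2/(12\gamma)$ and $\varepsilon_2\le\varepsilon\beta/12$. Therefore
\[
\|B^\dagger\bh-\bc_\mu\|_2\le\frac2\beta\Bigl(\varepsilon_2+\frac{\gamma\varepsilon_1}\beta\Bigr)+\frac{4\gamma\varepsilon_1}{\beta^2}\le\frac\varepsilon6+\frac\varepsilon6+\frac\varepsilon3=\frac{2\varepsilon}3.
\]
The two errors add up to at most $\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the approximation theorem of \cite{LLSZ} with a network that evaluates the data once and then repeats one matrix squaring block. The proof consists of two elementary network lemmas, the formula \eqref{eq:powers} with its error recursion, and a perturbation identity for least squares problems. It also yields fewer non-zero parameters and removes one of the three data tolerances. These are upper bounds, and we make no claim that they are optimal.

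\end{document}
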